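\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\mah}{\mathcal{A}_h}
\newcommand{\tS}{\widetilde{\Sigma}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Error Bounds for Two-step Transfer Learning in High-dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\ell_1/\ell_2$-estimation error bounds of Tian and Feng for two-step transfer learning under generalized linear models (GLMs). Jensen's inequality bounds the curvature of the loss from below by a seminorm, at every scale, which removes the need for truncation, peeling and localization. A comparison with an independent copy of the target sample then replaces all upper restricted eigenvalue bounds for the target design. We obtain the stated rates, with the stated penalties and probability, for target samples as small as $\log p$. The original statement leaves the dependence of its constants unspecified. We make four scale conditions explicit, and show that the statement is false if any one of them is deleted.
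\end{abstract}

\section{Introduction}

When a \textit{target} sample is too small for a sparse regression, one may borrow strength from related \textit{source} samples. A widely used method fits a Lasso to the pooled data and then corrects its bias by a second Lasso on the target. Its guarantees have become a template for later work, so it is useful to have a short argument for them.

\citet{bastani} analyzed a two-step estimator with one source, and \citet{li} treated linear models with many sources. The main result of \citet{tf}, their Theorem 1, extends the error bounds to GLMs. Its proof imports restricted strong convexity from \citet{negahban} and \citet{loh}. These results are local, so each step requires a rescaling argument by contradiction. The second step also uses two case distinctions and three further results to bound the target design from above \citep{zhou,plan,mpt}. Recent work such as \citet{yin} follows the same route, and we know of no simpler proof. For a different estimator in linear models, \citet{he} obtain a similar rate when the target sample size is at least of order $s\log p$, where $s$ is the sparsity and $p$ the dimension.

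Our contribution has three parts. First, we bound the curvature of the loss by a weighted mean of $|x^Tv|$. This is a seminorm in $v$, so one application of the contraction principle controls it everywhere. Second, we analyze the debiasing step by one oracle inequality, evaluated at a point that is independent of the target data. The target design then has to be bounded from above in only one direction. The theorem needs no probabilistic tools beyond symmetrization, contraction, scalar tail bounds and the volume bound for nets. Third, we identify what the constants in the theorem depend on.

Several ingredients have precedents. Lower bounds through simple Lipschitz functionals are in the spirit of the small-ball method \citep{mendelson}. Contraction is used for the GLM Lasso by \citet{vdg}, and minorants that are first quadratic and then linear appear in \citet{bach}. Our bound on the size of the Lasso support follows \citet{brt} and \citet{bc}. The comparison of two neighboring objectives is the stability argument of \citet{be}, applied to a block of observations.

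Section \ref{sec:method} recalls the model and the algorithm. Section \ref{sec:theory} states the theorem, and Section \ref{sec:disc} discusses the argument. The proofs are in the supplementary materials below.

\section{Methodology}\label{sec:method}

For a vector, $\|\cdot\|_q$ is the $\ell_q$-norm and $\|\cdot\|_0$ counts the nonzero entries. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. We write $\wedge$ and $\vee$ for minimum and maximum, $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.

\subsection{GLMs, target data, and source data}

Index the target by $0$ and the transferred sources by $k\in\mah$. The samples are independent. Sample $k$ consists of $n_k$ independent copies of $(x^{(k)},y^{(k)})\in\mathbb{R}^p\times\mathbb{R}$, with conditional density
\[
\rho(y)\exp\{y\,x^Tw^{(k)}-\psi(x^Tw^{(k)})\}.
\]
The parameter of interest is $\beta=w^{(0)}$. We suppose that $p\ge2$, $1\le s\le p$, and
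\[
\|\beta\|_0\le s,\qquad \max_{k\in\mah}\|w^{(k)}-\beta\|_1\le h.
\]
These constraints define the parameter space $\Xi(s,h)$. From now on $k$ ranges over $\{0\}\cup\mah$. Put $N=\sum_kn_k$ and $\alpha_k=n_k/N$.

\subsection{Two-step GLM transfer learning}

Let $\E_N$ and $\E_0$ denote averages over the pooled sample and over the target sample. Define
\[
L(w)=\E_N[\psi(x^Tw)-y\,x^Tw],\qquad L_0(w)=\E_0[\psi(x^Tw)-y\,x^Tw].
\]
The algorithm $\mah$-Trans-GLM of \citet{tf} has a \textit{transferring step} and a \textit{debiasing step}:
\[
\hw\in\argmin_w\{L(w)+\lambda_w\|w\|_1\},\qquad
\hb\in\argmin_\theta\{L_0(\theta)+\lambda_\delta\|\theta-\hw\|_1\}.
\]
Ties may be broken by any measurable rule. The population counterpart of $\hw$ is the solution $w^*$ of $\E\nabla L(w^*)=0$.

\section{Theory}\label{sec:theory}

The first four assumptions are those of \citet{tf}.

\begin{assumption}\label{a1}
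$\psi$ is infinitely differentiable and $\psi''>0$.
\end{assumption}

\begin{assumption}\label{a2}
Each $x^{(k)}$ is centered. For all $v$, $\E e^{v^Tx^{(k)}}\le e^{\kappa_u\|v\|_2^2/2}$ and $\E(v^Tx^{(k)})^2\ge\kappa_l\|v\|_2^2$, where $\kappa_u,\kappa_l>0$.
\end{assumption}

\begin{assumption}\label{a3}
Either (i) $\psi''\le M_\psi$ everywhere, or (ii) for every $k$, almost surely, $\|x^{(k)}\|_\infty\le U$ and $\sup_{|z|\le\bar U}\psi''((x^{(k)})^Tw^{(k)}+z)\le M_\psi$.
\end{assumption}

\begin{assumption}\label{a4}
With $x=x^{(k)}$, let $\Sigma_k(w)=\E[xx^T\int_0^1\psi''(x^T\beta+t\,x^T(w-\beta))\,dt]$. Put $\tS=\sum_k\alpha_k\Sigma_k(w^*)$ and $\tS_k=\Sigma_k(w^{(k)})$. Then $\max_k\|\tS^{-1}\tS_k\|_1\le C_1$.
\end{assumption}

The original theorem does not say what its constants depend on. They cannot depend on the quantities above alone, and we record the remaining dependence by a number $B\ge1$.

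\begin{assumption}[Scale conditions]\label{a5}\leavevmode
\begin{enumerate}[(i)]
\item $n_0\le p^B$.
\item $\|\beta\|_2\le B$ or $\inf\psi''>0$.
\item $\max_k\|w^{(k)}-w^*\|_2\le B$.
\item If only part (ii) of Assumption \ref{a3} holds, then $\|\beta\|_1\le B$ or $s^2\log p\le cN$, with $c$ as in Theorem \ref{thm}.
\end{enumerate}
\end{assumption}

These conditions are not printed in the original statement, but each corresponds to a step of its proof. That proof needs (i) to reach probability $1-n_0^{-1}$, and (ii) for its curvature constant. It absorbs a term $h\sqrt{\log p/N}$ into $\lambda_w$, which amounts to $h\lesssim1$ and is stronger than (iii). It also bounds $\psi''$ at estimated linear predictors, which (iv) justifies. The Poisson example of Tian and Feng has $\ell_1$-bounded coefficients, and so satisfies (iv).

Below, constants depend only on $\psi,\kappa_u,\kappa_l,M_\psi,U,\bar U,C_1,B$ and, once they are chosen, on $C_w$ and $C_\delta$.

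\begin{theorem}[$\ell_1/\ell_2$-estimation error of $\mah$-Trans-GLM]\label{thm}
Let $\lambda_w=C_w\sqrt{\log p/N}$ and $\lambda_\delta=C_\delta\sqrt{\log p/n_0}$, with sufficiently large constants $C_w,C_\delta$. There is a constant $c>0$ with the following property. Suppose that Assumptions \ref{a1}--\ref{a5} hold, that
\[
n_0\ge\log p,\qquad s\log p\le cN,\qquad h\le c\sqrt{n_0/\log p},
\]
and that $h\le c\,\bar U/U$ if only part (ii) of Assumption \ref{a3} holds. Then, with probability at least $1-n_0^{-1}$,
\begin{align}
\|\hb-\beta\|_2&\lesssim\Big(\frac{s\log p}{N}\Big)^{1/2}+\Big[\Big(\frac{\log p}{n_0}\Big)^{1/4}h^{1/2}\Big]\wedge h,\label{l2}\\
\|\hb-\beta\|_1&\lesssim s\Big(\frac{\log p}{N}\Big)^{1/2}+h.\label{l1}
\end{align}
The constants are uniform over the parameters in $\Xi(s,h)$ that satisfy the assumptions.
\end{theorem}

\begin{remark}
The estimator, penalties, rates and probability are those of Theorem 1 in \citet{tf}. So are the conditions on $n_0$, $N$ and $h$ listed in the theorem, except that we do not need their condition $h\le C\sqrt s$. Proposition \ref{p1} shows that no part of Assumption \ref{a5} can be deleted. Proposition \ref{p2} weakens part (iv) to one logarithmic factor in the sample size.
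\end{remark}

\begin{remark}
The theorem allows $s\gg n_0$. The original proof uses $\E_0(x^Tv)^2\lesssim\|v\|_2^2$ uniformly over a cone containing every vector with the same support as $\beta$. That bound fails when $s\gg n_0$, because an $n_0\times s$ Gaussian matrix has squared operator norm of order $s$. Our proof covers this range as well.
\end{remark}

\section{Discussions}\label{sec:disc}

Both steps of the algorithm are handled by one curvature bound. Since the bound is global, each error estimate follows by solving a scalar inequality. Since it involves a seminorm, the triangle inequality lets us move the reference point in the debiasing step. The $\ell_1$ bound \eqref{l1} needs only the analysis of the transferring step and convexity. Resampling is used for \eqref{l2} alone.

Assumption \ref{a4} enters only through $\|w^*-\beta\|_1\le C_1h$, so any other bound on the pooling bias may take its place. It would be interesting to know whether resampling can also lower the target sample size required by the estimator of \citet{he}.

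\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{More details}

The following results explain the role of Assumption \ref{a5}. The proof of Theorem \ref{thm} does not use them.

\begin{proposition}[The scale conditions cannot be deleted]\label{p1}
If any one part of Assumption \ref{a5} is deleted, Theorem \ref{thm} becomes false. This remains so if one also requires $h\le\sqrt s$.
\end{proposition}

\begin{proposition}[A logarithmic factor suffices]\label{p2}
Theorem \ref{thm} remains true if the requirement in Assumption \ref{a5}(iv) is replaced by $s\log p\,\log N\le c'N$, for a sufficiently small constant $c'>0$.
\end{proposition}

\section{Proofs}

Write
\[
a=\sqrt{\log p/N},\qquad b=\sqrt{\log p/n_0},\qquad r^2=sa^2+ah.
\]
Then $a\le b\le1$, $\alpha_0=a^2/b^2$ and $r^2\le2c$. The constant $c$ is chosen last, and implied constants do not depend on it.

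By the fundamental theorem of calculus, the equation $\E\nabla L(w^*)=0$ reads $\tS(w^*-\beta)=\sum_k\alpha_k\tS_k(w^{(k)}-\beta)$. Hence, as Tian and Feng observed,
\begin{equation}\label{bias}
\|w^*-\beta\|_1\le C_1h.
\end{equation}

Define the Taylor remainder, the Huber function and a curvature weight by
\begin{gather*}
R(\eta,t)=\psi(\eta+t)-\psi(\eta)-\psi'(\eta)t,\\
H(t)=\int_0^{|t|}(z\wedge1)\,dz,\qquad \omega(\eta)=1\wedge\min_{|z|\le2}\psi''(\eta+z).
\end{gather*}
Comparing second derivatives in $t$, and then using that $H$ is convex with $H(0)=0$, gives
\begin{equation}\label{huber}
R(\eta',t)\ge\omega(\eta)H(t)\ge H(\omega(\eta)|t|)\qquad\text{for all }t\text{ and }|\eta'-\eta|\le1.
\end{equation}
We pair the remainders of $L$ at $w^*$ and of $L_0$ at $\beta$ with two seminorms:
\begin{align*}
D(v)&=\E_NR(x^Tw^*,x^Tv),& |v|_N&=\E_N[\omega(x^Tw^*)|x^Tv|],\\
D_0(v)&=\E_0R(x^T\beta,x^Tv),& |v|_0&=\E_0[\omega(x^T\beta)|x^Tv|].
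\end{align*}
By \eqref{huber} and Jensen's inequality, $D(v)\ge H(|v|_N)$ and $D_0(v)\ge H(|v|_0)$. Inverting $H$, we get for every $v$
\begin{equation}\label{jensen}
|v|_N\le\sqrt{2D(v)}+D(v),\qquad |v|_0\le\sqrt{2D_0(v)}+D_0(v).
\end{equation}

\subsection{Some lemmas}

Fix $A\ge1$. Each assertion in the two lemmas holds with probability at least $1-p^{-A}$, with constants that may depend on $A$ but not on $C_w,C_\delta$.

\begin{lemma}\label{lower}
Simultaneously for all $v\in\mathbb{R}^p$,
\[
\|v\|_2\lesssim|v|_N+a\|v\|_1\qquad\text{and}\qquad\|v\|_2\lesssim|v|_0+b\|v\|_1.
\]
\end{lemma}

\begin{lemma}\label{upper}
Let $\E_G$ be the average over a fixed set $G$ of $n\ge\log p$ observations.
\begin{enumerate}[(i)]
\item The vector $\E_G[x(\psi'(x^Tw^*)-y)]$ is within $O(\sqrt{\log p/n})$ of its mean in $\ell_\infty$-norm. In particular $\|\nabla L(w^*)\|_\infty\lesssim a$. Also $\|\nabla L_0(\beta)\|_\infty\lesssim b$.
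\item For a given $v$ independent of the observations in $G$, $\E_G(x^Tv)^2\lesssim\|v\|_2^2$.
\item Simultaneously for all $v$ with $\|v\|_0\le a^{-2}$, $\E_N(x^Tv)^2\lesssim\|v\|_2^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of lemmas}

\subsubsection{Proof of Lemma \ref{lower}}

We treat $|\cdot|_N$; the proof for $|\cdot|_0$ is the same. Let $x=x^{(k)}$ and $\|v\|_2=1$. By H\"older's inequality and Assumption \ref{a2},
\[
\E|x^Tv|\ge\{\E(x^Tv)^2\}^{3/2}\{\E(x^Tv)^4\}^{-1/2}\ge c_1>0.
\]
If $\inf\psi''>0$, then $\omega$ is bounded below. Otherwise $\|w^*\|_2\le2B$, so for a large constant $T$ the event $|x^Tw^*|>T$ contributes at most $T^{-1}\E[|x^Tv||x^Tw^*|]\le c_1/2$ to $\E|x^Tv|$, and $\omega$ is bounded below on $[-T,T]$. In both cases $\E|v|_N\gtrsim\|v\|_2$ for all $v$.

Let $Z=\sup_{\|v\|_1\le1}\big||v|_N-\E|v|_N\big|$. The maps $\varphi_i(z)=\omega(x_i^Tw^*)|z|$ are $1$-Lipschitz and vanish at zero. For such maps, independent random signs $\varepsilon_i$ and $t>0$, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} give the first two inequalities in
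\begin{equation}\label{contr}
\E e^{tNZ}\le\E\exp\Big(2t\sup_{\|v\|_1\le1}\Big|\sum_i\varepsilon_i\varphi_i(x_i^Tv)\Big|\Big)
\le\E\exp\Big(4t\Big\|\sum_i\varepsilon_ix_i\Big\|_\infty\Big)\le2p\,e^{8\kappa_uNt^2}.
\end{equation}
With $t=a$, Markov's inequality gives $\mathbb{P}(Z>Ca)\le2p^{1+8\kappa_u-C}$. By homogeneity, $\E|v|_N\le|v|_N+Z\|v\|_1$ for all $v$. \qed

\subsubsection{Proof of Lemma \ref{upper}}

(i) For an observation from sample $k$, put $\eta=x^Tw^{(k)}$. Then
\[
\log\E[e^{t(y-\psi'(\eta))}\mid x]=R(\eta,t)\le M_\psi t^2/2,\qquad
|\psi'(x^Tw^*)-\psi'(\eta)|\le M_\psi|x^T(w^*-w^{(k)})|.
\]
Under Assumption \ref{a3}(i), the first bound holds for all $t$. With Assumption \ref{a5}(iii), this makes $\psi'(x^Tw^*)-y$ sub-Gaussian, as is $x_j$. Under Assumption \ref{a3}(ii), the first bound holds for $|t|\le\bar U$, and the second holds because $U(1+C_1)h\le\bar U$. Then $\psi'(x^Tw^*)-y$ is sub-exponential and $x_j$ is bounded.

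In both cases $x_j(\psi'(x^Tw^*)-y)$ has bounded sub-exponential norm, and so does the centered variable $x_j(\psi'(\eta)-y)$. By Bernstein's inequality \citep[Theorem 2.8.1]{ver}, an average of $n$ independent such variables deviates from its mean by more than $t$ with probability at most $2e^{-c_2n(t^2\wedge t)}$. Take $t=C\sqrt{\log p/n}$ and a union bound over $j$.

(ii) For a unit vector $v$, Assumption \ref{a2} gives $\E e^{(x^Tv)^2/C}\le e$. Hence $\mathbb{P}\{\E_G(x^Tv)^2>C(1+t)\}\le e^{-tn}$. Take $t=A$.

(iii) Let $m=\lfloor a^{-2}\rfloor\wedge p$. The unit sphere of each $m$-dimensional coordinate subspace has a $1/2$-net with at most $5^m$ points. The maximum of a seminorm on the sphere is at most twice its maximum on the net. There are at most $(5p)^m\le e^{4N}$ net points in all, so the tail bound in (ii) with $t=A+4$ suffices. \qed

\subsection{Proof of Theorem \ref{thm}}

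Replace the target sample by an independent copy and keep the sources. Mark the resulting objects $L',L_0',\E_0',\hw'$ with a prime. Put $u=\hw-w^*$ and $u'=\hw'-w^*$. Then $u'$ is independent of the target sample, and $u$ is independent of its copy.

We use at most $16$ events from the lemmas, for the two data sets together. With $A=B+4$, they all hold with probability at least $1-p^{-B}\ge1-n_0^{-1}$, and we work on their intersection. Choose $C_w,C_\delta$ so that $\lambda_w\ge2\|\nabla L(w^*)\|_\infty$ and $\lambda_\delta\ge2\|\nabla L_0(\beta)\|_\infty$ for both data sets.

\medskip\noindent\underline{\textbf{Step 1: the transferring step.}}
Let $S$ be the support of $\beta$. By \eqref{bias}, $\|w^*_{S^c}\|_1\le C_1h$. Comparing the objective at $\hw$ and at $w^*$ gives
\begin{equation}\label{basic}
Q:=D(u)+\tfrac12\lambda_w\|u\|_1\le\lambda_w(\|u\|_1+\|w^*\|_1-\|w^*+u\|_1)\le2\lambda_w(\sqrt s\|u\|_2+C_1h).
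\end{equation}
By Lemma \ref{lower} and \eqref{jensen}, $\|u\|_2\lesssim\sqrt Q+Q$. Thus $Q\lesssim a\sqrt s(\sqrt Q+Q)+ah$. Since $a\sqrt s$ is small, $Q\lesssim r^2$. Therefore
\begin{equation}\label{step1}
D(u)\lesssim r^2,\qquad\|u\|_2+|u|_N\lesssim r,\qquad\|u\|_1\lesssim sa+h,
\end{equation}
and likewise for the primed data.

It follows that, for a constant $M$ and every observation,
\begin{equation}\label{smooth}
\psi''(x^Tw)\le M\quad\text{for all }w\text{ in the convex hull of }\beta,\ w^*,\ \hw,\ \hw',\ \beta+u'.
\end{equation}
This is immediate under Assumption \ref{a3}(i). Otherwise we use Assumption \ref{a5}(iv). If $sa\le\sqrt c$, then by \eqref{step1} all five points are within $\ell_1$-distance $\bar U/U$ of every $w^{(k)}$. If $\|\beta\|_1\le B$, then the first inequality in \eqref{basic} gives $\|u\|_1,\|u'\|_1\le4\|w^*\|_1\lesssim1$, so $x^Tw$ stays in a fixed compact interval.

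\medskip\noindent\underline{\textbf{Step 2: the pooled estimator is sparse.}}
Let $g=\psi'(x^T\hw)-\psi'(x^Tw^*)$. We have $\partial_t(\partial_tR)^2=2\psi''(\eta+t)\,\partial_tR$. Integrating and using \eqref{smooth} gives $g^2\le2MR(x^Tw^*,x^Tu)$, so $\E_Ng^2\lesssim r^2$.

Take $m=\|\hw\|_0\wedge\lfloor a^{-2}\rfloor$ coordinates from the support of $\hw$. Let $z_j=-\operatorname{sign}(\hw_j)$ on these coordinates and $z_j=0$ elsewhere. On the chosen coordinates, optimality gives $\nabla_jL(\hw)=\lambda_wz_j$. By Cauchy--Schwarz and Lemma \ref{upper}(iii),
\[
\tfrac12\lambda_wm\le z^T\{\nabla L(\hw)-\nabla L(w^*)\}=\E_N[g\,x^Tz]\lesssim r\sqrt m.
\]
So $m\lesssim r^2/a^2$. Since $r$ is small, this forces $m=\|\hw\|_0$. The same holds for $\hw'$. Hence $v:=\hw'-\hw$ satisfies
\begin{equation}\label{sparse}
\|v\|_0\le a^{-2},\qquad a\|v\|_1\lesssim r\|v\|_2.
\end{equation}

\medskip\noindent\underline{\textbf{Step 3: resampling the target has little effect.}}
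Let $F=L+\lambda_w\|\cdot\|_1$ and $\Delta=F(\hw')-F(\hw)$. Since $-\nabla L(\hw)$ is a subgradient of the penalty at $\hw$, \eqref{huber} and Jensen's inequality give
\[
\Delta\ge\E_NR(x^T\hw,x^Tv)\ge H\Big(\E_N\big[\omega(x^Tw^*)\mathbf{1}\{|x^Tu|\le1\}\,|x^Tv|\big]\Big).
\]
Note that $\omega^2\mathbf{1}\{|x^Tu|>1\}\le\omega|x^Tu|$. By Cauchy--Schwarz, the argument of $H$ is therefore at least
\[
|v|_N-\{|u|_N\,\E_N(x^Tv)^2\}^{1/2}\ge(c_3-Cr-C\sqrt r)\|v\|_2.
\]
Here we used Lemma \ref{lower}, Lemma \ref{upper}(iii), \eqref{step1} and \eqref{sparse}. As $\|v\|_2\lesssim r$ and $r$ is small, $\Delta\gtrsim\|v\|_2^2$.

On the other hand, $\hw'$ minimizes $F-\alpha_0(L_0-L_0')$. Expand $L_0$ and $L_0'$ at $w^*$, drop the two remainders that carry a minus sign, and bound the other two by \eqref{smooth}:
\begin{align*}
\Delta/\alpha_0&\le L_0(\hw')-L_0(\hw)+L_0'(\hw)-L_0'(\hw')\\
&\le\{\nabla L_0(w^*)-\nabla L_0'(w^*)\}^Tv+\tfrac M2\E_0(x^Tu')^2+\tfrac M2\E_0'(x^Tu)^2\\
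&\lesssim b\|v\|_1+r^2.
\end{align*}
The last line uses Lemma \ref{upper}(i) for the two gradients, which have the same mean, and Lemma \ref{upper}(ii) for the squares. By \eqref{sparse} and $\alpha_0=a^2/b^2$,
\[
(b\|v\|_1)^2\lesssim r^2\|v\|_2^2/\alpha_0\lesssim r^2(b\|v\|_1+r^2).
\]
Consequently
\begin{equation}\label{stable}
b\|\hw'-\hw\|_1\lesssim r^2.
\end{equation}

\medskip\noindent\underline{\textbf{Step 4: the debiasing step.}}
Compare the debiasing objective at $\hb$ and at any $\theta$. Expand $L_0$ at $\beta$ and use $\|\hb-\hw\|_1\ge\|\hb-\theta\|_1-\|\theta-\hw\|_1$. This gives the usual Lasso oracle inequality
\begin{equation}\label{oracle}
D_0(\hb-\beta)+\tfrac12\lambda_\delta\|\hb-\theta\|_1\le D_0(\theta-\beta)+2\lambda_\delta\|\theta-\hw\|_1.
\end{equation}
At $\theta=\beta$ it yields $\|\hb-\beta\|_1\le4\|\hw-\beta\|_1\lesssim sa+h$, which is \eqref{l1}.

For \eqref{l2}, take $\theta=w^*+u'$ if $h\le b$, and $\theta=\beta+u'$ otherwise. By \eqref{bias}, \eqref{step1} and \eqref{stable},
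\[
\|\theta-\beta\|_2^2+b\|\theta-\hw\|_1\lesssim\epsilon^2:=r^2+(bh)\wedge h^2,\qquad\text{and}\quad\epsilon^2\le3c.
\]
This $\theta$ is independent of the target sample. By \eqref{smooth} and Lemma \ref{upper}(ii), $D_0(\theta-\beta)\lesssim\epsilon^2$. So every term in \eqref{oracle} is $O(\epsilon^2)$. Lemma \ref{lower}, the triangle inequality and \eqref{jensen} now give
\[
\|\hb-\theta\|_2\lesssim|\hb-\beta|_0+|\theta-\beta|_0+b\|\hb-\theta\|_1\lesssim\epsilon.
\]
Hence $\|\hb-\beta\|_2\lesssim\epsilon$. Finally, $ah\le bh$ and $ah\le a^2+h^2$, so $\epsilon^2\lesssim sa^2+(bh)\wedge h^2$. This proves \eqref{l2}. \qed

\subsection{Proof of propositions}

\subsubsection{Proof of Proposition \ref{p1}}

Each example violates only the corresponding part of Assumption \ref{a5}. In the first three, all predictors are $\mathcal N(0,I_p)$ and Assumption \ref{a4} holds with $C_1=1$. In the last two, statements about the data hold with probability tending to one.

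\medskip\noindent(i) Take the linear model with $p=2$, $s=1$, $h=0$ and $n_0=N/2\to\infty$. If $\|\hb-\beta\|_2\le C/\sqrt N$ with probability $1-n_0^{-1}$, then $\hb$ gives a consistent test between $\beta=0$ and $\beta=3Ce_1/\sqrt N$. This is impossible, because the Kullback--Leibler divergence between the two laws is $9C^2/2$.

\medskip\noindent(ii) Take logistic regression with $h=0$ and $\beta=te_1$. Fix $n_0,N,p$ and let $t\to\infty$. The loss is nonnegative, so $L(\hw)+\lambda_w\|\hw\|_1\le\log2$ and $\lambda_\delta\|\hb-\hw\|_1\le L_0(\hw)\le\alpha_0^{-1}\log2$. Thus $\hb$ stays bounded and its error diverges.

\medskip\noindent(iii) Take the linear model with $p\to\infty$, $\beta=0$, $n_0=\lceil\sqrt p\rceil$, $h=\log p$ and $s=\lceil h^2\rceil$. Use two sources of size $2p$ with coefficients $\pm he_1$, so that $w^*=0$. The right side of \eqref{l2} tends to zero.

Let $\xi=\E_N[xy]$ and $\widehat\Sigma=\E_N[xx^T]$. Given the responses, $\xi_2,\dots,\xi_p$ are independent centered normal variables with variance of order $h^2/N$. Also $\E\xi_1^2\lesssim h^2/N$. Hence $\|\xi\|_2\asymp h$ and $\|\xi\|_\infty\lesssim ha$. Since $N\ge4p$, the eigenvalues of $\widehat\Sigma$ lie in $[1/5,3]$.

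Optimality gives $\xi=\widehat\Sigma\hw+\lambda_wz$, with $z^T\hw\ge0$ and $\lambda_w\|z\|_2\le\lambda_w\sqrt p=o(h)$. So $\|\hw\|_2\asymp h$ and $\xi^T\hw\gtrsim h^2$. A Lasso solution with a continuous design has at most as many nonzero entries as observations \citep{tib}. Thus $\hw$ and $\hb$ agree outside at most $n_0$ coordinates, and
\[
h^2\lesssim\xi^T\hw\le\sqrt{n_0}\,\|\xi\|_\infty\|\hw\|_2+\|\xi\|_2\|\hb\|_2\le o(h^2)+Ch\|\hb\|_2.
\]
Therefore $\|\hb-\beta\|_2\gtrsim h\to\infty$.

\medskip\noindent(iv) \textit{The model.} Let $\psi(\eta)=\exp(e^\eta)$, the cumulant function of a compound Poisson family. Take one source, $h=0$ and $n_0=n\to\infty$. Put $t=\log\log n$ and $\tau=t/\sqrt{\log n}$. Choose disjoint sets $I,J$ of sizes $\lceil t^2\rceil$ and $\lceil n^{3/2}\rceil$, and let $e_I,e_J$ be their indicator vectors scaled to unit length. Set
\begin{gather*}
s=|I|+|J|,\qquad p=\lceil n^{1.6}\rceil,\qquad N=\lceil s\log p/\tau^2\rceil,\\
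\beta=e_I+\tau e_J,\qquad x_*=te_I-\sqrt{\log n}\,e_J.
\end{gather*}
The right side of \eqref{l2} is of order $\tau$. An \textit{ordinary} predictor is uniform on the sign vectors with $|x^Te_I|\vee|x^Te_J|\le3$. Source predictors are ordinary. A target predictor is $\pm x_*$, with a fair sign, with probability $\pi=n^{-0.9}$, and is ordinary otherwise.

The constraint removes at most $2/9$ of the cube. So ordinary predictors are sub-Gaussian, and by the fourth moment bound their covariance is at least $(1-\sqrt{2/3})I_p$. Since $\|x_*\|_2^2\le2\log n$, Assumption \ref{a2} holds for the target too. Since $\|x_*\|_\infty\le1$ and $x_*^T\beta=0$, we always have $\|x\|_\infty\le1$ and $|x^T\beta|\le6$, which gives Assumption \ref{a3}(ii). Finally, each $\tS_k$ equals $O(1)\tS+O(\pi)x_*x_*^T$ with scalar coefficients, and $\pi\|\tS^{-1}x_*x_*^T\|_1\lesssim\pi\sqrt{p\log n}\to0$. This gives Assumption \ref{a4}.

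\textit{The transferring step.} Let $W$ be the set of $w$ supported on $I$ with $\|w-e_I\|_1\le1/t$. On $W$ we have $x_*^Tw=t+o(1)$, and both $\psi$ and $\psi'$ equal $n^{1+o(1)}$ at such points. The rows $\pm x_*$ therefore contribute to $\nabla L(w)$ a multiple of $x_*$ with coefficient at most $n^{-0.4+o(1)}$ in absolute value. This contribution is $o(\tau)$ on $I$ and $o(a)$ off $I$.

For ordinary rows and $j\notin I$, the entries $x_j$ are fair signs independent of $x_I$. Hoeffding's inequality at $w=e_I$ and the contraction bound in \eqref{contr} show that $N^{-1}\sum_ix_{ij}\psi'(x_i^Tw)=O(a)$, uniformly over $w\in W$ and $j\notin I$. By exchangeability within $J$, $|\E x_jy|\lesssim\tau/\sqrt{|J|}\asymp a$, so Bernstein's inequality gives $N^{-1}\sum_ix_{ij}y_i=O(a)$ as well. For large $C_w$, we obtain $|\nabla_jL(w)|<\lambda_w$ for all $w\in W$ and $j\notin I$.

In the coordinates $I$, the gradient at $e_I$ is $O(\tau)$ in $\ell_\infty$-norm, and the Hessian is bounded below on $W$. On the relative boundary of $W$, the objective thus exceeds its value at $e_I$ by at least $c_4t^{-4}-C\tau/t>0$. Its minimizer over $W$ is therefore interior, and satisfies all optimality conditions in $\mathbb{R}^p$. All minimizers share their fitted values, hence their gradient, so they all vanish off $I$. Thus $\hw\in W$.

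\textit{The debiasing step.} Inequality \eqref{oracle} does not use Assumption \ref{a5}(iv). At $\theta=0$ it gives $D_0(\hb-\beta)\lesssim1$ and $\|\hb\|_1\lesssim\sqrt n$, so $\sqrt{\log n}\,e_J^T\hb\to0$. If $\|\hb-\beta\|_2\le t^{-2}$, then $x_*^T\hb=t+o(1)$. The rows equal to $x_*$ would then give $D_0(\hb-\beta)\ge\pi n^{1+o(1)}\to\infty$, a contradiction. Hence $\|\hb-\beta\|_2>t^{-2}\gg\tau$. \qed

\subsubsection{Proof of Proposition \ref{p2}}

Take $c$ small and $c'\le c^2$. By Theorem \ref{thm}, we may assume that Assumption \ref{a3}(ii) holds and $s^2\log p>cN$. Then $p\ge s\ge1/c$, so $N\le p^4$. Also $h\lesssim sa$, so $r^2\log N\lesssim c'$.

Let $\eta_i$ be the true linear predictor of observation $i$. In the transferring step, replace $\psi$ in the $i$-th term by the function that agrees with $\psi$ on $[\eta_i-\bar U,\eta_i+\bar U]$ and has second derivative $\psi''\wedge(M_\psi\vee1)$. Break ties in favor of the original estimator. This changes neither $\omega$ nor the gradients at $w^*$, and it makes \eqref{smooth} automatic. Steps 1--3 therefore apply to the modified estimator.

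Step 3 applies to any fixed block of at least $\log p$ observations in place of the target. Resample a block of size $\lceil\log p\rceil$ that contains $i$. By \eqref{stable}, we obtain a copy $u^{(i)}$ of $u$ that is independent of $x_i$ and has $\|u-u^{(i)}\|_1\lesssim r^2$. The sub-Gaussian tail bound gives
\[
|x_i^Tu|\le|x_i^Tu^{(i)}|+U\|u-u^{(i)}\|_1\lesssim r\sqrt{\log N}\quad\text{for all }i.
\]
It also gives $|x_i^Tu'|\lesssim r\sqrt{\log N}$ for all target observations. The total failure probability is $O(Np^{-A}+N^{1-A})$, which is at most $1/N$ for a large constant $A$.

Thus every fitted value is within $\bar U/2$ of $\eta_i$. The modified and original objectives agree near the modified estimator, so by convexity it minimizes both. For either objective all minimizers have the same fitted values, so the two sets of minimizers coincide. Step 4 now applies unchanged, because $|x_i^T(\theta-\beta)|\le\bar U$ for all target observations. \qed

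\end{document}
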